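# How Many Private Examples Is Public Pretraining Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganesh et al. (2023) proposed that public pretraining helps private training by selecting a basin of a non-convex loss. The separation they proved, however, rests on private mean estimation. It stops at $\sqrt p$ private examples in dimension $p$, and it persists for quadratic losses. We determine the cost of basin selection itself. Suppose that non-private pretraining on $m$ examples reaches one of $k$ optimal, well-conditioned basins of a smooth Lipschitz loss. We show that the worst-case sample complexity without public data is
$$\tilde\Theta\big(\sqrt p+\min\{mk,\;p\}\big).$$
The lower bound gives an optimal separation. One gradient step on one public example, followed by one private step, solves a task on which $\Omega(p)$ private examples alone fail, even with privacy parameter $\varepsilon=\Omega(p)$. The upper bound is an efficient algorithm that makes any pretraining procedure private, and the number of pretraining runs it needs does not depend on the dimension.

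## 1 Introduction

Models trained with differential privacy (DP) are far more accurate when training starts from a model pretrained on public data. Ganesh et al. [GHN+23] explain this with a two-phase hypothesis. Training first chooses a basin of the loss and then solves a nearly convex problem inside it. The first phase is thought to be cheap with public data and expensive with private data.

In support, they construct a task that public pretraining followed by private fine-tuning solves, although neither dataset suffices alone. The private hardness of their task comes from estimating a high-dimensional mean. This is a convex problem, and they prove the same separation for a constrained quadratic loss. So their result does not say whether *choosing among basins* costs anything, or how large the separation can be. We answer both questions.

| | [GHN+23, Theorem 2.1] | Corollary 2.2 |
|---|---|---|
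| Public examples used | $p^{1/4}$ | $1$ |
| Private examples that fail alone | $p^{1/2}$ | $\lfloor p/40\rfloor$ |
| Value of $\varepsilon$ at which they fail | $1$ | $p/100$ |
| Risk with both datasets, at $\varepsilon=1$ | $\tilde O(p^{-1/4})$ | $\tilde O(p^{-1})$ |
| Condition number inside the basin | $\mathrm{poly}(p)$ | $1$ |

*Table 1: The two separations, in terms of the total dimension $p$. In both, either dataset alone gives risk $\Omega(1)$.*

**Main contributions:** In Section 2, we construct tasks with $k$ optimal basins, one of which SGD finds from $m$ examples. In high enough dimension, every $(\varepsilon,\delta)$-DP algorithm needs $\Omega(mk\log(1/\delta)/\varepsilon)$ examples to find one. Taking $m=1$ and $k$ large gives Table 1. Up to logarithms, no task with bounded gradients and a bounded minimizer defeats more private examples. A convex such task cannot defeat more than $\tilde O(\sqrt p)$.

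In Section 3, we show that the product $mk$ cannot be improved. Any pretraining procedure that reaches one of $k$ well-conditioned basins can be simulated privately with $\tilde O((mk+\sqrt p)/\varepsilon)$ examples. The $\sqrt p$ term is needed for fine-tuning even when the basin is known. For such landscapes, then, selection makes a small public dataset valuable only when pretraining scatters over many basins.

### 1.1 Other Related Work

For worst-case convex problems and for Gaussian estimation, combining public and private data gains little over the naive baselines [LLHR23, UMB+24, STU25]. Public data can help greatly when the parameter has unbounded range or must be found to unbounded precision [BKS22, ABM19]. Our tasks have neither feature.

For non-convex Lipschitz losses, the exponential mechanism is nearly optimal [GTU22, GLOT23]. Those lower bounds do not exhibit a task that a few public examples make easy. Lowy, Ullman and Wright [LUW24] use that mechanism as a private warm start, which in general takes about $p$ examples and exponential time.

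The work closest in spirit to our lower bound is by Moran, Shlimovich and Yan [MSY26], who use cliques in random graphs to separate online from private learning. There, as here, one example gives a valid answer, while each further example eliminates only a constant fraction of the unseen candidates. Our use of group privacy follows packing arguments [HT10].

Our algorithm is a form of sample-and-aggregate [NRS07]. Existing aggregators such as [TCK+22] privately average nearby vectors. Applied to models of accuracy $m^{-1/2}$, they need about $\sqrt{p/m}$ models per basin, or $k\sqrt{mp}$ examples in total. We replace this product by the sum $mk+\sqrt p$. To do so we borrow several tools:

- locality-sensitive hashing [DIIM04], as used in private clustering [NS18];
- noise scaled to the distance between iterates [ABG+23];
- shared randomized rounding [ILPS22];
- privacy from subsampling followed by suppression [LQS12];
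- subsets of geometrically distributed size [KL23].

The new step is to aggregate by *fine-tuning several models together until they coincide*.

### 1.2 Background on differential privacy and basins

**Definition 1.1** ([DMNS06, BS16]). Datasets are neighbors if they differ in one example. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and events $E$. It is $\rho$-zCDP if, for all neighbors and all $a>1$, the order-$a$ Rényi divergence between $\mathcal A(D)$ and $\mathcal A(D')$ is at most $\rho a$.

Examples $z$ are drawn i.i.d. from a distribution $\tau$, and $\mathcal L(\theta)=\mathbb E_{z\sim\tau}\,\ell(\theta;z)$ for $\theta\in\mathbb R^p$. The *excess loss* of $\theta$ is $\mathcal L(\theta)-\min\mathcal L$. The *risk* of an algorithm is its expected excess loss. We write $B(\mu,R)$ for a closed Euclidean ball, and tildes hide logarithmic factors.

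A loss is *$(G,\beta)$-regular* if every $\ell(\cdot\,;z)$ is twice continuously differentiable, with $\|\nabla\ell\|\le G$ and $\|\nabla^2\ell\|_{\rm op}\le\beta$ everywhere.

**Definition 1.2** (Basin). A point $\mu$ is the center of a *$(\lambda,R)$-basin* if $\nabla\mathcal L(\mu)=0$ and $\nabla^2\mathcal L\succeq\lambda I$ on $B(\mu,R)$. The *core* of the basin is $B(\mu,R/2)$.

Only the population loss is required to be convex in a basin. We use the following known results.

**Lemma 1.3** ([DR14, BS16]).

1. For $\varepsilon\le1$, adding independent Gaussian noise of standard deviation $\Delta\sqrt{2\ln(2/\delta)}/\varepsilon$ to each coordinate of a statistic with $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.
2. Let $D,D'$ differ in $s$ examples, and let $P,P'$ be the probabilities of an output event on these datasets. Under $(\varepsilon,\delta)$-DP, $P\le e^{\varepsilon s}P'+se^{\varepsilon(s-1)}\delta$. Under $\rho$-zCDP, $P\le e^{\rho s^2}\sqrt{P'}$.

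The last inequality is Cauchy–Schwarz applied to the group privacy bound $2\rho s^2$ on the order-2 divergence.

**Lemma 1.4.**

1. [GLOT23, Theorem 4.8] For $G$-Lipschitz losses with a population minimizer in $B(0,2)$, some $(\varepsilon,0)$-DP algorithm has risk $\tilde O\big(G(\sqrt{p/n}+p/(\varepsilon n))\big)$.
2. ([BST14]; see [GHN+23, Lemma 1.2].) Let $n\ge\sqrt p$ and $\delta=o(1/n)$. Every $(1,\delta)$-DP estimator of the mean of a distribution on $B(0,1)$ has worst-case mean squared error $\Omega(p/n^2)$.

## 2 Necessity of public pretraining with many basins

### 2.1 Construction

The landscape has exponentially many wells, of which $k$ hidden ones are deeper than the rest. An example has three parts. Its *hint* may point from the origin to one deep well. Its *key* sets the depths of all wells, but so noisily that a single key says little about which are deep. Its *offset* sets the position of the minimum inside each well.

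A non-private algorithm can follow the first hint it sees. A private algorithm must either see the same hint many times or collect enough keys.

Let $p$ exceed a sufficiently large absolute constant. Fix integers $m\ge1$ and $1\le k\le e^{p/100}$, and a gap $\alpha\in(0,1]$.

**The wells:** Let $W$ be a set of $N\ge e^{p/8}/2$ unit vectors at pairwise distance at least 1, where $N$ is a power of two. Such a set can be chosen greedily in $\{\pm p^{-1/2}\}^p$, because a Hamming ball of radius $p/4$ contains at most an $e^{-p/8}$ fraction of the cube.

Fix a smooth function $\chi_0$ with values in $[0,1]$ that equals 1 on $[0,1/8]$ and 0 on $[1/4,\infty)$. Put $\chi(v)=\chi_0(\|v\|)$.

**The keys:** Identify $W$ with the field $\mathbb F_N$. A key is a polynomial of degree at most $k$ over this field. We view it as a function $f:W\to\{\pm1\}$ by composing it with a fixed balanced map $\mathbb F_N\to\{\pm1\}$. For a uniformly random key, the values at any $k+1$ distinct points are independent uniform signs.

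**The loss function:** An example is $z=(h,f,x)$, with hint $h\in W\cup\{0\}$, key $f$, and offset $x\in B(0,1/64)$. Define
$$\ell(\theta;z)=-\chi(\theta)\langle\theta,h\rangle+\sum_{w\in W}\chi(\theta-w)\Big(\tfrac12\|\theta-w-x\|^2-2-f(w)\Big).$$
The summands have disjoint supports. The Hessian of $\chi$ has eigenvalues $\chi_0''(\|v\|)$ and $\chi_0'(\|v\|)/\|v\|$. Hence $|\ell|\le3$, and $\ell$ is $(G,\beta)$-regular for absolute constants $G$ and $\beta$.

**The distributions:** A distribution in the family $\mathcal T_{m,k,\alpha}$ is specified by distinct points $c_1,\dots,c_k\in W$ and a law $\nu$ on $B(0,1/64)$. Let $q=\min\{1,3/m\}$. The three parts of an example are independent:

- $h$ equals each $c_j$ with probability $q/k$, and is $0$ otherwise;
- $f$ has density $\prod_{j=1}^k(1+\alpha f(c_j))$ relative to a uniform key;
- $x\sim\nu$.

By $(k+1)$-wise independence, the product is a probability density. Moreover, $\mathbb E f(w)=\alpha$ for $w\in\{c_1,\dots,c_k\}$, and $\mathbb Ef(w)=0$ for all other $w$.

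### 2.2 Analysis

**Theorem 2.1.** For every $\tau\in\mathcal T_{m,k,\alpha}$, the population loss has exactly $k$ global minimizers. Each lies in $B(0,2)$ and is the center of a $(1,1/16)$-basin on which $\nabla^2\mathcal L=I$. With $c=10^{-4}$, the following also hold.

**(1)** Let $\mathcal A_{priv}$ use $n\le p/(40\alpha^2)$ examples. In each case below, there is a $\tau\in\mathcal T_{m,k,\alpha}$ on which its excess loss is at least $\alpha$ with probability at least $2/3$.

- **(a)** It is $(\varepsilon,\delta)$-DP, with $\varepsilon\le1$, $\;e^{-p/100}\le\delta\le(10n)^{-2}$, and $n\le c\,mk\ln(1/\delta)/\varepsilon$.
- **(b)** It is $(\varepsilon,\delta)$-DP, with $\varepsilon\le p/100$, $\;\delta\le1/(10n)$, and $k\ge5n^2$.
- **(c)** It is $\rho$-zCDP, with $\rho\le1$, $\;k\le e^{\sqrt p/10}$, and $n\le c\,mk\sqrt{p/\rho}$.

**(2)** Every algorithm using $n_{pub}$ examples, private or not, has worst-case risk $\Omega(1/n_{pub})$.

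**(3)** One pass of SGD over $m$ public examples, started at the origin with step size 1, ends in the core of a global minimizer with probability at least $0.95$. The probability is 1 if $m\le3$. Conditioned on this event, for $\varepsilon\le1$, one $(\varepsilon,\delta)$-DP gradient step on $n$ private examples gives risk
$$O\Big(\frac1n+\frac{p\log(2/\delta)}{\varepsilon^2n^2}\Big).$$

Setting $m=\alpha=1$ and $k=p^2$ gives the separation in Table 1.

**Corollary 2.2.** Let $n=\lfloor p/40\rfloor$. There is a task with a bounded, $(O(1),O(1))$-regular loss such that:

- one public example alone gives worst-case risk $\Omega(1)$;
- $n$ private examples alone give worst-case risk at least $2/3$, even under $(p/100,\,1/(10n))$-DP;
- one gradient step on the public example, followed by one $(1,\delta)$-DP step on the private examples, gives risk $O(\log(2/\delta)/p)$.

Up to logarithms, the number of private examples is optimal by Lemma 1.4(1), and the final risk is optimal by Theorem 2.1(2).

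*Proof sketch of Theorem 2.1.* Choose the deep wells at random, and erase all hints that point to $c_j$. The remaining information about $c_j$ is in the keys. Their likelihood ratio has second moment $(1+\alpha^2)^n$, which is too small to locate one well among $e^{\Omega(p)}$.

Only about $n/(mk)$ hints were erased. By group privacy, restoring them cannot make the algorithm likely to find $c_j$. Summing over $j$ gives (1). The full proof is in Appendix B. ∎

**Convex losses:** For convex losses with bounded gradients and a bounded minimizer, $\tilde O(\sqrt p)$ private examples give any constant risk at $\varepsilon=1$ [BFTT19]. Non-convexity is therefore essential in Corollary 2.2.

**Noise schedules:** Ganesh et al. observe empirically that spending more privacy budget early improves accuracy. Corollary 2.2 shows that this cannot replace public data in general, even with a budget linear in $p$.

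### 2.3 Pretraining on out-of-distribution public data

The modification used in [GHN+23, Theorem 2.2] also applies here. Set $x=0$ in every public example. Public data then carries no information about $\nu$, so by inequality (B.1) any amount of it alone gives risk $\Omega(1)$. Parts (1) and (3) are unaffected. Thus Corollary 2.2 also holds with unlimited out-of-distribution public data, of which the successful algorithm uses one example.

## 3 Replacing public pretraining with few basins

We now show that no construction with well-conditioned basins can substantially improve Theorem 2.1(1a). Let $\ell$ be any $(G,\beta)$-regular loss, and let $\mathcal P$ be any pretraining algorithm that takes $m$ examples.

Fix $k$, basin parameters $\lambda\le\beta$ and $R$, a target radius $r\le R/2$, and $\varepsilon\le1$, $\delta<1/2$, $\zeta\le1/6$. Put
$$\kappa=\frac\beta\lambda,\qquad\Gamma=\frac G{\lambda R},\qquad\omega=\frac r{4R(\kappa+\Gamma)},\qquad\bar s=\lceil\log_2(1/\delta)\rceil.$$
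The remaining parameters $K,m_0,t,T,b,\sigma$ are set in Appendix C.

### 3.1 Construction

Split the private data into $K$ *shards* of $m+m_0$ examples and $T$ *batches* of $b$ examples. We pretrain on each shard without noise and keep the resulting models secret. We then pick a few models that appear to share a basin and fine-tune them together. A point is released only if they all arrive at it. The symbol $\bot$ denotes failure.

**Joint fine-tuning:** The procedure $\mathrm{Merge}(S)$ takes starting points $(\theta_0^a)_{a\in S}$, where $1\le|S|\le\bar s$. Let $g_i$ be the average gradient on batch $i$, and let $\Delta_i=R(1-\frac1{2\kappa})^i$.

For $i=0,\dots,T-1$, output $\bot$ if the current points have diameter greater than $\Delta_i$. Otherwise set
$$\theta^a_{i+1}=\theta^a_i-\frac1\beta\Big(g_i(\theta^a_i)+G\sigma\,\xi_i+\beta\Delta_i\sigma\,\xi^a_i\Big),\qquad a\in S.$$
Here all $\xi_i$ and $\xi_i^a$ are independent standard Gaussian vectors. The first noise term is shared by the models. The second is individual and shrinks geometrically.

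After $T$ steps, round every point down to a common, uniformly shifted grid of spacing $r/(4\sqrt p)$. If all rounded points agree, output that point. Otherwise output $\bot$.

**The full algorithm:**

1. For each shard $a$, run $\mathcal P$ on $m$ examples to get $y_a$. Starting from $y_a$, run one pass of projected SGD in $B(y_a,R/2)$ on the other $m_0$ examples, with step sizes $1/(\lambda i)$. Call the result $\theta_0^a$.
2. Keep each shard independently with probability $\gamma=\varepsilon\zeta/2$, and let $Y$ be the kept set. If $Y$ is empty, output $\bot$. Otherwise output $\bot$ with probability $\zeta$.
3. Draw independent $v_1,\dots,v_t\sim N(0,I)$ and $u_1,\dots,u_t\sim\mathrm{Unif}[0,1]$. Partition $Y$ into *buckets* according to $H(\theta_0^a)$, where
$$H(\theta)=\big(\lfloor4\langle v_i,\theta\rangle/R+u_i\rfloor\big)_{i\le t}.$$
Choose $a^*\in Y$ uniformly, and let $U$ be its bucket.
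4. Draw $s\in\{1,\dots,\bar s\}$ with probability $\pi_s=2^{s-1}/(2^{\bar s}-1)$. If $s>|U|$, output $\bot$. Otherwise output $\mathrm{Merge}(S)$ for a uniformly random $s$-element subset $S\subseteq U$.

### 3.2 Analysis

**Theorem 3.1.** The algorithm has the following properties.

**(1)** It is $(\varepsilon,\delta)$-DP on all datasets, for every $\mathcal P$.

**(2)** For every $\tau$ and every list $\mu_1,\dots,\mu_k$ of centers of $(\lambda,R)$-basins,
$$\Pr\Big[\text{output}\in\bigcup_jB(\mu_j,r)\Big]\ \ge\ \Pr_{D\sim\tau^m}\Big[\mathcal P(D)\in\bigcup_jB(\mu_j,R/2)\Big]-7\zeta.$$

**(3)** It calls $\mathcal P$ at most $K=O\big(k\log(1/\delta)/(\varepsilon\zeta^2)\big)$ times. It uses
$$n=K\Big(m+\tilde O(1+\Gamma^2/\zeta^2)\Big)+\tilde O\Big(\frac\kappa{\omega^2}+\frac{\kappa\sqrt p}{\omega\varepsilon}\Big)$$
examples, and it evaluates $O(n\log(1/\delta))$ gradients outside $\mathcal P$.

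For constant $\zeta$, the term $Km$ matches Theorem 2.1(1a) up to a constant factor, including the dependence on $\varepsilon$ and $\delta$.

*Proof sketch of Theorem 3.1.* The shared noise hides the common part of the models' gradients. By smoothness, differences between their gradients have sensitivity proportional to $\Delta_i$, so the shrinking noise hides them. This protects the batches and still lets the models converge to one another geometrically.

For the shards, observe that if a set of models agrees on an output, then so does every nonempty subset. Adding one shard can therefore create new outputs only when $s=1$, which has probability $O(\delta)$. Step 2 converts this one-sided property into DP. The full proof is in Appendix C. ∎

To combine the two theorems, fix the constants $G,\beta$, $\lambda=1$ and $R=1/16$ of Section 2. Consider a $(G,\beta)$-regular loss, a family of distributions, and an algorithm $\mathcal P$ on $m$ examples. Call this an *$(m,k)$-task* if, for each distribution in the family, $\mathcal P$ lands with probability at least $0.95$ in the union of the cores of at most $k$ basins. The centers of these basins must be global minimizers in $B(0,2)$.

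**Corollary 3.2.** There is a constant $\alpha_0>0$ such that the following holds for $\varepsilon=1$ and $\delta=p^{-3}$. In the worst case over $(m,k)$-tasks, the number of examples that a private algorithm needs to reach excess loss $\alpha_0$ with probability $0.9$ is
$$\tilde\Theta\big(\sqrt p+\min\{mk,p\}\big).$$

**Data abundance:** The rate changes abruptly near $n=mk$. Take $\varepsilon=1$ and $\delta=(10n)^{-2}$, with $n$ and $k$ polynomial in $p$. For $n\le c\,mk$, Theorem 2.1(1a) forces excess loss $\Omega(\min\{1,\sqrt{p/n}\})$. By Lemma 1.4(1), this is nearly the worst rate possible for any Lipschitz loss with a bounded minimizer. Once $n$ exceeds $mk+\sqrt p$ by logarithmic factors, Theorem 3.1 gives excess loss $\tilde O(1/n+p/n^2)$ with probability $0.9$. This is the rate for strongly convex losses.

**Concentrated privacy:** Full-batch DP-SGD with any fixed noise schedule satisfies zCDP. For constant $\rho\le1$, Theorem 2.1(1c) shows that such algorithms need $\Omega(\min\{m\sqrt p,p\})$ examples even when $k=1$. At $m=\lceil\sqrt p\,\rceil$ they need $\Omega(p)$ examples, while Theorem 3.1 uses $\tilde O(\sqrt p)$.

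**Convex basins:** Strong convexity can be replaced by convexity and depth. Suppose that $\|\mu\|\le2$, that $R\le1$, and that $\mathcal L$ is convex on $B(\mu,R)$. Suppose also that $\mathcal L\ge\mathcal L(\mu)+\eta$ on the boundary of $B(\mu,R/4)$.

For $\lambda\le\eta/4$, add a regular penalty that equals $\lambda\|\theta\|^2/2$ on $B(0,3)$. The penalized loss has a local minimizer $\mu'$ in the interior of $B(\mu,R/4)$, and $\mathcal L(\mu')\le\mathcal L(\mu)+2\lambda$. This point is the center of a $(\lambda,3R/4)$-basin whose core contains $B(\mu,R/8)$. So Theorem 3.1 applies to pretraining that lands in that ball.

## 4 Discussion

The two-phase hypothesis of [GHN+23] can hold in a much stronger form than was known. Selecting a basin can take one public example or $\Omega(p)$ private ones, although fine-tuning takes only $\tilde O(\sqrt p)$. With well-conditioned basins and in-distribution public data, however, such a gap requires different pretraining datasets to lead to different basins.

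This bears on their LibriSpeech experiment, in which the publicly pretrained model shares a basin with the model trained on all the data. If that outcome is reproducible, then $k$ is small, and the experiment is not by itself evidence that selection is inherently hard under DP. A more informative measurement would be how often models pretrained on disjoint shards share a basin.

Our hard task is synthetic, and our algorithm has large constants and polynomial dependence on $\kappa$ and $\Gamma$. We make no claim that it is practical for deep networks. It also needs smooth per-example losses. Whether the additive bound $mk+\sqrt p$ holds when only the population loss is smooth remains open.

## A Notation Reference

| Notation | Meaning |
|---|---|
| $p,\ n$ | dimension, number of private examples |
| $m,\ k$ | pretraining sample size, number of basins it reaches |
| $G,\ \beta$ | bounds on per-example gradients and Hessians |
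| $\lambda,\ R$ | curvature and radius of a basin |
| $W,\ c_j,\ \alpha$ | all wells, the deep wells, the gap in depth |
| $h,\ f,\ x$ | hint, key and offset of an example |
| $K,\ T,\ b$ | number of shards, number of batches, batch size |
| $\Delta_i$ | diameter allowed at step $i$ of Merge |
| $r,\ \zeta$ | target radius, failure parameter |

## B Missing Details from Section 2

### B.1 Proof of Theorem 2.1

**The landscape:** Let $\bar x=\mathbb Ex$ and $V=\frac12\mathbb E\|x-\bar x\|^2\le2^{-13}$. For $\theta\in B(w,1/4)$ with $w\in W$,
$$\mathcal L(\theta)=\chi(\theta-w)\Big(\tfrac12\|\theta-w-\bar x\|^2+V-2-\alpha\mathbf 1\big[w\in\{c_1,\dots,c_k\}\big]\Big).$$
The expression in parentheses is negative and $\chi\le1$, so $\mathcal L(\theta)$ is at least that expression. Outside these balls, $\mathcal L\ge-1/4$.

Hence $\min\mathcal L=V-2-\alpha$, and the minimum is attained exactly at the points $\mu_j=c_j+\bar x$. The Hessian is $I$ on $B(c_j,1/8)$, which contains $B(\mu_j,1/16)$.

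Define $\hat x(\theta)=\theta-w$ on $B(w,1/4)$ for $w\in W$, and $\hat x(\theta)=0$ elsewhere. The same bounds give, for every $\theta$,
$$\mathcal L(\theta)-\min\mathcal L\ \ge\ \tfrac12\|\hat x(\theta)-\bar x\|^2+\alpha\,\mathbf 1\Big[\theta\notin\bigcup_jB(c_j,1/4)\Big].\tag{B.1}$$

**Proof of (1):** Let $\nu$ be the point mass at 0, and let $(c_1,\dots,c_k)$ be a uniformly random tuple of distinct points of $W$. Let $E_j$ be the event that the output lies in $B(c_j,1/4)$. By (B.1) and averaging, it suffices to prove $\Pr[\bigcup_jE_j]\le1/3$.

Write the hints as $h_i=c_{J_i}$, with $c_0=0$. The index vector $J$ is independent of the $c_j$ and the keys. For $j\ge1$, let $s_j=|\{i:J_i=j\}|$. Let $D^{(j)}$ be the dataset with these $s_j$ hints replaced by 0. We claim that for every value of $J$,
$$\Pr\big[\mathcal A_{priv}(D^{(j)})\in B(c_j,1/4)\,\big|\,J\big]\le u:=2e^{-p/20}.\tag{B.2}$$

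To prove this, condition also on $(c_l)_{l\ne j}$. Then $c_j$ is uniform on $N-k+1\ge e^{p/8}/4$ points. Consider a reference experiment $Q$ in which the keys instead have density $\prod_{l\ne j}(1+\alpha f(c_l))$.

Under $Q$, the dataset $D^{(j)}$ is independent of $c_j$. The balls are disjoint, so the event in (B.2) has $Q$-probability at most $4e^{-p/8}$.

The true experiment has density $\prod_{i=1}^n(1+\alpha f_i(c_j))$ relative to $Q$. Under $Q$ and given $c_j$, the values $f_i(c_j)$ are independent uniform signs. The density therefore has second moment $(1+\alpha^2)^n\le e^{p/40}$. By Cauchy–Schwarz, the true probability is at most $(4e^{-p/8}e^{p/40})^{1/2}=u$. This proves (B.2).

For an integer $t\ge1$, put $F_t=\Pr[\max_js_j>t]$. For each $J$ with $\max_js_j\le t$, apply Lemma 1.3(2) to $D$ and $D^{(j)}$, and average over the wells and keys. In the zCDP case, use Jensen's inequality for this average. Summing over $j$ and using $\sum_js_j\le n$ gives
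$$\Pr\Big[\bigcup_jE_j\Big]\le F_t+ke^{\varepsilon t}u+ne^{\varepsilon(t-1)}\delta\qquad\text{under DP},\tag{B.3}$$
$$\Pr\Big[\bigcup_jE_j\Big]\le F_t+ke^{\rho t^2}\sqrt u\qquad\text{under zCDP}.\tag{B.4}$$

Each $s_j$ is binomial with mean $nq/k\le3n/(mk)$. If $nq/k\le e^{-5}t$, then $t!\ge(t/e)^t$ gives
$$F_t\le k\,\frac{(nq/k)^{t+1}}{t!}\le nq\,e^{-4t}.\tag{B.5}$$

*Case (a).* Take $t=\lfloor\ln(1/\delta)/(2\varepsilon)\rfloor+1$. Then $nq/k\le6ct\le e^{-5}t$, so (B.5) gives $F_t\le n\delta^2\le0.1$. Also $e^{\varepsilon(t-1)}\le\delta^{-1/2}\le e^{p/200}$. The last term of (B.3) is thus at most $n\sqrt\delta\le0.1$. The middle term is at most $2e\cdot e^{p/100+p/200-p/20}=o(1)$.

*Case (b).* Take $t=1$. Then $F_1\le\binom n2/k\le0.1$ and $n\delta\le0.1$. The middle term of (B.3) is at most $2e^{p/50-p/20}=o(1)$.

*Case (c).* Take $t=\lfloor\sqrt{p/\rho}/10\rfloor\ge\sqrt{p/\rho}/20$. Then $nq/k\le60ct\le e^{-5}t$, so (B.5) gives $F_t\le kte^{-4t}\le ke^{-3t}\le e^{-\sqrt p/20}$. The second term of (B.4) is at most $\sqrt2\,e^{p/50-p/40}=o(1)$.

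In every case, the total is at most $1/3$ for large $p$.

**Proof of (2):** Fix the $c_j$, and let $a=1/(4\sqrt{n_{pub}})$. Let $\nu_\pm$ put mass $(1\pm a)/2$ on $e_1/64$ and the rest on $-e_1/64$. The KL divergence between the two resulting datasets is at most $3a^2n_{pub}=3/16$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two means are $a/32$ apart. So every estimator of $\bar x$ has mean squared error $\Omega(a^2)$ under one of the two laws. Now apply (B.1).

**Proof of (3):** We have $\nabla\ell(0;z)=-h$. SGD therefore stays at the origin until the first nonzero hint, and then moves to some $c_j$. The probability of seeing no such hint is $(1-q)^m\le e^{-3}<0.05$, and it is zero if $m\le3$.

On $B(c_j,1/8)$ we have $\nabla\ell(\theta;z)=\theta-c_j-x$. Every later iterate thus has the form $c_j+x$. These points and $c_j$ itself all lie within $1/32$ of $\mu_j$.

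The private step uses step size 1 and the average gradient, whose sensitivity is at most $2G/n$. With the noise $\xi$ of Lemma 1.3(1), its output is $\theta=c_j+\frac1n\sum_ix_i+\xi$. By smoothness and $\nabla\mathcal L(\mu_j)=0$, the risk is at most
$$\frac\beta2\,\mathbb E\|\theta-\mu_j\|^2\le\frac\beta2\Big(\frac1n+\frac{8G^2p\ln(2/\delta)}{\varepsilon^2n^2}\Big).\qquad∎$$

## C Missing Details from Section 3

The parameters are
$$K=\Big\lceil\frac{4k\bar s}{\gamma\zeta}\Big\rceil,\qquad t=\Big\lceil\log_2\frac{kK}\zeta\Big\rceil,\qquad m_0=\Big\lceil\Big(\frac{4\Gamma t}\zeta\Big)^2\Big\rceil,\qquad T=\Big\lceil2\kappa\ln\frac{4p\bar sR}{\zeta r}\Big\rceil,$$
$$\Lambda=\ln\frac{8T\bar s^2}\zeta,\qquad\sigma=\frac{2\sqrt{2\bar s\ln(2/\delta)}}{\varepsilon b}.$$
The batch size $b$ is the least integer such that $b\ge8\Lambda/\omega^2$ and $\sigma(\sqrt p+\sqrt{2\Lambda})\le\omega$. The algorithm uses $n=K(m+m_0)+Tb$ examples and evaluates at most $Km_0+\bar sTb$ gradients outside $\mathcal P$. This proves Theorem 3.1(3).

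### C.1 Properties of Merge

**Lemma C.1.** For fixed starting points, Merge is $(\varepsilon,\delta)$-DP with respect to the batches.

*Proof.* Suppose the changed example is in batch $i$, which is used only at step $i$. Condition on the state before this step. If its diameter exceeds $\Delta_i$, both outputs are $\bot$. Otherwise fix $a_0\in S$ and define
$$M_0=\frac{g_i(\theta_i^{a_0})}G+\sigma\xi_i,\qquad M_a=\frac{g_i(\theta_i^a)-g_i(\theta_i^{a_0})}{\beta\Delta_i}+\sigma\xi_i^a\quad(a\in S).$$
By regularity, the mean of each block has sensitivity at most $2/b$, and the mean of $M_{a_0}$ is zero. The joint sensitivity is therefore at most $2\sqrt{\bar s}/b$. By Lemma 1.3(1), the blocks are jointly $(\varepsilon,\delta)$-DP.

Model $a$ moves by $-(GM_0+\beta\Delta_iM_a)/\beta$, so the rest of the procedure is post-processing. ∎

**Lemma C.2.** Fix the batches and starting points. If $|S|\ge2$ and $a\in S$, then for every measurable $E\subseteq\mathbb R^p$,
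$$\Pr[\mathrm{Merge}(S)\in E]\le\Pr[\mathrm{Merge}(S\setminus\{a\})\in E].$$

*Proof.* Run both procedures with the same noise vectors and the same grid. The update of a model does not depend on which other models are present. Every diameter or agreement test passed by $S$ is also passed by $S\setminus\{a\}$. So whenever the first run outputs a point, the second outputs the same point. ∎

**Lemma C.3.** Suppose all starting points lie in the core of a $(\lambda,R)$-basin with center $\mu$, and the batches are fresh samples from $\tau$. Then Merge outputs a point of $B(\mu,r)$ with probability at least $1-2\zeta$.

*Proof.* We show by induction that, outside an event of probability $\zeta$, for all $i\le T$ and all $a,a'\in S$,
$$\|\theta_i^a-\theta_i^{a'}\|\le\Delta_i,\qquad\|\theta_i^a-\mu\|\le\frac{r+\Delta_i}2.\tag{C.1}$$
This holds at $i=0$. Assume it holds at step $i$, and condition on the past. Put $e_i=g_i-\nabla\mathcal L$, and consider the inequalities
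$$\|e_i(\theta_i^a)\|\le\omega G,\qquad\|e_i(\theta_i^a)-e_i(\theta_i^{a'})\|\le\omega\beta\Delta_i,\qquad\sigma\|\xi_i\|\le\omega,\qquad\sigma\|\xi_i^a\|\le\omega.$$

An average of $b$ independent centered vectors of norm at most $2M$ has norm above $\omega M$ with probability at most $2e^{-b\omega^2/8}$ [Pin94, Theorem 3.5]. We apply this with $M=G$ and $M=\beta\Delta_i$. A standard Gaussian vector has norm above $\sqrt p+\sqrt{2\Lambda}$ with probability at most $e^{-\Lambda}$.

So each of these at most $4\bar s^2$ inequalities fails with probability at most $2e^{-\Lambda}$. The total failure probability at this step is at most $\zeta/T$. Assume that they all hold.

By (C.1), the current points lie in $B(\mu,R)$. On this ball the Hessian of $\mathcal L$ has eigenvalues in $[\lambda,\beta]$. Hence the map $\theta\mapsto\theta-\nabla\mathcal L(\theta)/\beta$ is $(1-1/\kappa)$-Lipschitz there, and it fixes $\mu$.

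The shared noise cancels in differences, and $\omega\le1/(8\kappa)$. Therefore
$$\|\theta_{i+1}^a-\theta_{i+1}^{a'}\|\le\Big(1-\frac1\kappa+3\omega\Big)\Delta_i\le\Delta_{i+1}.$$
Since $2\omega G/\beta=2\omega\Gamma R/\kappa\le r/(2\kappa)$, we also have
$$\|\theta_{i+1}^a-\mu\|\le\Big(1-\frac1\kappa\Big)\frac{r+\Delta_i}2+\frac{2\omega G}\beta+\omega\Delta_i\le\frac{r+\Delta_{i+1}}2.$$
This completes the induction.

The choice of $T$ gives $\Delta_T\le\zeta r/(4p\bar s)$. The shifted grid separates two points with probability at most their $\ell_1$-distance divided by the spacing. For two final points this is at most $4p\Delta_T/r\le\zeta/\bar s$. So all rounded points agree except with probability $\zeta$.

Rounding moves a point by at most $r/4$. The output is thus within $(r+\Delta_T)/2+r/4\le r$ of $\mu$. ∎

### C.2 Proof of Theorem 3.1

**Proof of (1):** If the changed example lies in a batch, privacy follows from Lemma C.1, because nothing before Merge uses the batches.

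Suppose instead that it lies in shard $a$. Fix the batches, the hash $H$, and all starting points, with an arbitrary value for $\theta_0^a$. Let $\mathcal M(Y)$ denote the output when the kept set is $Y$. We claim that for every $Y\not\ni a$ and every event $E$,
$$\Pr[\mathcal M(Y\cup\{a\})\in E]\le\zeta^{-1}\Pr[\mathcal M(Y)\in E]+\pi_1.\tag{C.2}$$

If $\bot\in E$, the right side is at least 1. If $\bot\notin E$ and $Y$ is empty, a point can be output only when $s=1$, so (C.2) holds again. Assume now that $\bot\notin E$ and $Y\ne\emptyset$.

For a set $U$ of shards, let $A_s(U)$ be the average of $\Pr[\mathrm{Merge}(S)\in E]$ over the $s$-element subsets $S\subseteq U$. Set $A_s(U)=0$ if $s>|U|$, and put $\Phi(U)=\sum_s\pi_sA_s(U)$. Then
$$\Pr[\mathcal M(Y)\in E]=(1-\zeta)\sum_{\text{buckets }U}\frac{|U|}{|Y|}\,\Phi(U).$$

Let $U$ be the possibly empty bucket of $Y$ that $a$ joins. Take $2\le s\le|U|+1$ and a uniform $s$-element subset of $U\cup\{a\}$. Conditioned on omitting $a$, it is a uniform $s$-element subset of $U$. Conditioned on containing $a$, its other elements form a uniform $(s-1)$-element subset of $U$. Lemma C.2 therefore gives
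$$A_s(U\cup\{a\})\le A_s(U)+A_{s-1}(U).$$
This inequality is trivial for larger $s$. Since $A_1\le1$ and $\pi_s=2\pi_{s-1}$, we obtain
$$\Phi(U\cup\{a\})\le\pi_1+3\Phi(U).$$

If $U$ is empty, then $\Phi(U)=0$. Otherwise its new weight $(|U|+1)/(|Y|+1)$ is at most $\min\{1,\,2|U|/|Y|\}$. The weights of all other buckets decrease. So the left side of (C.2) is at most $6\Pr[\mathcal M(Y)\in E]+\pi_1$. Since $6\le\zeta^{-1}$, the claim follows.

Let $D,D'$ be the neighboring datasets. Let $P_0$ be the output law given that shard $a$ is not kept, which is the same for $D$ and $D'$. Let $P_1$ be the output law on $D$ given that it is kept.

Averaging (C.2) gives $P_1(E)\le\zeta^{-1}P_0(E)+\pi_1$. Also $\Pr[\mathcal A(D')\in E]\ge(1-\gamma)P_0(E)$. Therefore
$$\Pr[\mathcal A(D)\in E]=(1-\gamma)P_0(E)+\gamma P_1(E)\le\Big(1+\frac\gamma{\zeta(1-\gamma)}\Big)\Pr[\mathcal A(D')\in E]+\gamma\pi_1.$$
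We have $\gamma=\varepsilon\zeta/2\le1/2$ and $\pi_1\le2\delta$. The multiplier is thus at most $1+\varepsilon\le e^\varepsilon$, and the additive term is at most $\delta$.

**Proof of (2):** We first analyze the projected SGD in step 1 by the standard argument. Condition on $y_a$ lying in the core of $\mu_j$. Then $B(y_a,R/2)$ contains $\mu_j$ and is contained in $B(\mu_j,R)$.

Let $d_i$ be the expected squared distance to $\mu_j$ after $i$ steps. Strong convexity and non-expansiveness of projection give
$$d_i\le\Big(1-\frac2i\Big)d_{i-1}+\frac{G^2}{\lambda^2i^2}.$$
Hence $d_1\le G^2/\lambda^2$, and induction gives $d_i\le G^2/(\lambda^2i)$. It follows that
$$\mathbb E\|\theta_0^a-\mu_j\|\le\frac{\Gamma R}{\sqrt{m_0}}\le\frac{\zeta R}{4t}.\tag{C.3}$$

Next consider two points at distance $d$. One coordinate of $H$ separates them with probability at most $4d/R$. If $d>R/2$, it fails to separate them with probability at most $\Pr[|N(0,1)|<1/2]<1/2$.

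If $Y$ is empty, set $a^*=1$ for the analysis. The index $a^*$ is independent of the data, the pretraining runs, and $H$. So $y_{a^*}$ has the law of $\mathcal P$ on $m$ fresh examples. Each of the following five events has probability at most $\zeta$.

1. The probability-$\zeta$ coin in step 2 forces the output $\bot$.
2. $|Y|<2k\bar s/\zeta$. The mean of $|Y|$ is $\gamma K\ge4k\bar s/\zeta$, so Chebyshev's inequality bounds the probability by $4/(\gamma K)\le\zeta$.
3. The point $y_{a^*}$ lies in the core of some $\mu_j$, but $H(\theta_0^{a^*})\ne H(\mu_j)$ for the first such $j$. The bound follows from (C.3) and a union bound over the $t$ coordinates.
4. Some $a$ and $j$ satisfy $\|\theta_0^a-\mu_j\|>R/2$ and $H(\theta_0^a)=H(\mu_j)$. The probability is at most $kK2^{-t}\le\zeta$.
5. $|Y|\ge2k\bar s/\zeta$, and the bucket of $a^*$ has hash value $H(\mu_j)$ for some $j$ but fewer than $\bar s$ members. Such buckets contain at most $k\bar s$ shards in total, and $a^*$ is uniform in $Y$.

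Suppose that $y_{a^*}$ lies in one of the cores and that none of these events occurs. Then $|U|\ge\bar s$, and all starting points in $U$ lie in the core of a single $\mu_j$. The batches are independent of everything so far. By Lemma C.3, the output lies in $B(\mu_j,r)$ except with probability $2\zeta$. The total loss in probability is at most $7\zeta$. ∎

### C.3 Proof of Corollary 3.2

**Upper bound:** If $mk\le p$, apply Theorem 3.1 with $\zeta=1/140$ and $r=\min\{R/2,\sqrt{2\alpha_0/\beta}\}$. This uses $\tilde O(mk+\sqrt p)$ examples. With probability at least $0.9$, the excess loss is at most $\beta r^2/2\le\alpha_0$. If $mk>p$, Lemma 1.4(1) and Markov's inequality show that $\tilde O(p)$ examples suffice.

**Lower bound:** Let $k'=\min\{k,p\}$. By Theorem 2.1(3), the family $\mathcal T_{m,k',1}$ gives an $(m,k)$-task. For any $\alpha_0<1$, Theorem 2.1(1a) shows that it requires $\Omega(\min\{mk,p\})$ examples.

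For the $\sqrt p$ term, fix the $c_j$. Given samples from a distribution on $B(0,1)$, scale them by $1/64$ and attach independently generated hints and keys. By (B.1), a successful private algorithm with $n$ examples yields a private mean estimator. Its error is at most $\eta=64\sqrt{2\alpha_0}$ with probability $0.9$.

Run this estimator on $O(\log(1/\eta))$ disjoint samples. Select an estimate within $2\eta$ of a majority of the estimates, or $0$ if there is none, and project it onto $B(0,1)$. The result is $(1,\delta)$-DP and has mean squared error $O(\eta^2)$.

For a small enough constant $\alpha_0$, Lemma 1.4(2) rules this out with at most $\lceil\sqrt p\,\rceil$ examples in total. Hence $n=\Omega(\sqrt p)$. ∎
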